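# The price of clearance in the antipodal exchange of many disks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $N$ disks of unit diameter that move in the plane from starts $s_j$ to antipodal targets $-s_j$ during the time interval $[-1,1]$. They keep pairwise clearance and minimize the integral of their squared speeds. Suppose the starts are separated by a fixed $\sigma>1$, lie within distance $N^{5/4-\delta}$ of the origin for a fixed $\delta>0$, and are dilute (convex position suffices). We prove that the global optimum then exceeds the straight-line cost by $(\sqrt3/(2\pi)+o(1))N^2$, whatever the arrangement of the starts. On a regular polygon, every rotation-invariant plan, including the roundabout, has excess at least $N^3/(2\pi^2)$. The near-optimal motion turns an optimal transport map through a right angle and restores clearance by local rearrangements at almost hexagonal density. The formula can fail without diluteness, and it fails for large polygons of radius at least $CN^2$. For $\sigma$-separated regular polygons of every radius, the excess is $O(N^{7/3}\log^3N)$; the proof for large radii uses a binary-digit construction. The exact order for large radii remains open.

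**Keywords:** reverse-convex constraints; global optimization; multi-agent systems; antipodal exchange; unilateral contact; optimal transport; disk packing

**Mathematics Subject Classification:** 90C26, 49Q22, 52C15, 93A16

## 1. Introduction

We consider $N$ planar single integrators, each occupying a disk of diameter one. Agent $j$ starts at $s_j$ and must reach $-s_j$. The program is

$$
\begin{aligned}
\min_{p}\quad&\sum_{j=1}^N\int_{-1}^1|\dot p_j(t)|^2\,dt\\
\text{s.t.}\quad&p_j(-1)=s_j,\qquad p_j(1)=-s_j,\\
&|p_j(t)-p_k(t)|\ge1,\qquad j\ne k,\quad t\in[-1,1].
\end{aligned}\tag{1.1}
$$

Without the reverse-convex constraints, the optimal cost is $2\sum_j|s_j|^2$ and all agents meet at the origin at time zero. The *excess* of a feasible motion is its cost minus this value. We write $X(s)$ for the infimum of the excess. With starts on a regular polygon, antipodal exchange is a standard test for multiplier methods, reactive controllers, and aircraft conflict resolution [1–4].

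Xue and Chen [5] analyzed the jam that this symmetry produces. In a reduced position model, a touching regular polygon with antipodal targets is a Karush–Kuhn–Tucker (KKT) strict saddle, and rigid rotation is a direction of negative curvature. Following that rotation gives the familiar roundabout. Their convergence results concern KKT points, and they leave global optimality aside. A stationarity test does not reveal how much a plan overpays. That requires the value of (1.1).

This paper determines the leading term of $X(s)$ for a large class of starts. The rotational flex is one member of a larger family, obtained by turning the gradient of a convex function through a right angle. Optimal transport selects a member that carries the whole fleet through a filled disk of radius $O(\sqrt N)$. The roundabout uses a ring of radius at least $N/(2\pi)$.

The contributions, for starts separated by a fixed $\sigma>1$, are as follows:

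1. If $\max_j|s_j|\le N^{5/4-\delta}$, then $X(s)$ has order $N^2$. If the starts are also dilute, then $X(s)\sim\sqrt3N^2/(2\pi)$ (Theorem 2.3).
2. Point trajectories can be converted into collision-free disk trajectories if they stay near slightly loose packings at suitable times. The extra velocity is controlled by their strain rate, independently of their speed (Lemma 6.2).
3. On regular polygons in the same range of radii, rotation-invariant plans have at least $(1-o(1))N/(\sqrt3\pi)$ times the optimal excess. This also applies to exact normal refresh from a rotation-invariant plan (Theorem 2.4 and Corollary 6.5).
4. On very distant polygons, the asymptotic formula fails. The excess nevertheless stays below $N^{7/3+o(1)}$ at every radius (Theorem 2.4).

Section 2 gives the two main statements. Sections 4–6 develop the bounds, and the proofs are collected in Appendices A and B.

## 2. Main results

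We identify the plane with $\mathbb C$. A configuration $x\in\mathbb C^N$ is *$b$-separated* if $|x_j-x_k|\ge b$ for $j\ne k$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A subscript indicates dependence on that parameter only.

**Assumption 2.1** (Initial clearance)**.** *The starts are $\sigma$-separated, where $\sigma>1$ is independent of $N$.*

**Definition 2.2** (Dilute starts)**.** Let $n_s(r)$ be the largest number of starts in a closed disk of radius $r$. A sequence of start configurations is *dilute* if $n_s(r_N)=o(r_N^2)$ for some radii $1\le r_N=N^{o(1)}$.

One-separated starts in convex position are dilute, because comparison of perimeters gives $n_s(r)\le2\pi r+1$. Starts whose minimum separation tends to infinity are also dilute.

**Theorem 2.3** (Optimal excess)**.** *Let Assumption 2.1 hold.*

1. *If $R\ge2$ and $\max_j|s_j|\le R$, then*
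$$
\frac{\sqrt3}{2\pi}N^2-CN^{3/2}\le X(s)\le C_\sigma\big(N^2+NR^{4/5}\log^3R\big).\tag{2.1}
$$
2. *If the starts are dilute and $\max_j|s_j|\le N^{5/4-\delta}$ for a fixed $\delta>0$, then, as $N\to\infty$,*
$$
X(s)=\Big(\frac{\sqrt3}{2\pi}+o(1)\Big)N^2.\tag{2.2}
$$

**Theorem 2.4** (Regular polygons)**.** *Let $N\ge3$ and $s_j=Re^{2\pi ij/N}$, and let Assumption 2.1 hold.*

1. *Every feasible rotation-invariant motion, meaning one with $p_j=e^{2\pi ij/N}p_N$, has excess at least $N^3/(2\pi^2)$.*
2. *If $R\le N^{5/4-\delta}$ for a fixed $\delta>0$, then (2.2) holds.*
3. *There are $c,C>0$ such that $N\ge C$ and $R\ge CN^2$ imply $X(s)\ge(\sqrt3/(2\pi)+c)N^2$.*
4. *For every $R$, $X(s)\le C_\sigma N^{7/3}\log^3N$. If $R\ge CN^{5/3}$, then $X(s)\le CN^{7/3}$.*

A polygon with a fixed spacing between neighbors has $R=\Theta(N)$ and is covered by item 2.

## 3. Related work

The closest formulation is that of Hu, Prandini, and Sastry [6]. They minimized the energy of planar agents under pairwise clearance, classified motions by braids, and derived optimality conditions and convex approximations. Roundabout maneuvers appear in [7]. For an acceleration cost, Kamm, Terpin, and D'Andrea characterized the two-robot optimum [8] and developed a contact-based method for large fleets [9]. We know of no earlier determination of the growth order of $X(s)$ on the regular polygon.

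Demaine et al. [10] reconfigure well-separated labeled disks within a constant factor of the optimal makespan. After rescaling time, such a guarantee bounds the excess by $O(NR^2)$. On a polygon with fixed spacing, this is $O(N^3)$. Lemma 6.1 is a reconfiguration statement in the same spirit. It allows any separation above one and needs only polynomial dependence on the displacement.

**Table 1.** Guarantees for related disk problems.

| Work | Agents | Objective | Guarantee |
|---|---|---|---|
| Xue–Chen [5] | any number | quadratic tracking | KKT cluster points under strict points |
| Hu et al. [6] | any number | squared speed | optimality conditions |
| Kamm et al. [8] | two | squared acceleration | exact optimum |
| Demaine et al. [10] | any number | makespan | constant factor for well-separated disks |
| This paper | $N\to\infty$ | squared speed | leading term of the excess under Theorem 2.3(2) |

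Several ingredients have established origins. The lower bound uses the Voronoi inequality of Fejes Tóth [11], as in the study of packings of small second moment [12]. The transport cells come from [13, 14]. Turpin, Michael, and Kumar [15] used monotonicity of optimal assignments to avoid collisions between interchangeable robots. Here the targets are labeled, and the assignment selects only the positions at time zero. Gradients of convex functions turned through a right angle also occur in semigeostrophic flow [16].

Lemma 6.6 combines the ovoid of the symplectic quadrangle over $\mathbb F_2$ [17] with Ruzsa's device of leaving alternate digits free [18]. A related separation problem for point–line pairs is studied in [19], and Ruzsa's construction was applied to it in [20].

## 4. An antipodal reverse-convex program

Motions belong to $H^1([-1,1];\mathbb C^N)$. We write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, denote closed disks by $B(o,r)$, and set

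$$a_0=\frac{\sqrt3}{2},\qquad \rho_0=\sqrt{a_0N/\pi}.$$

Thus $N\rho_0^2=\sqrt3N^2/(2\pi)$.

The deviation $y_j(t)=p_j(t)+ts_j$ vanishes at $t=\pm1$. The function $b_j(t)=y_j(t)-(1-|t|)p_j(0)$ also vanishes at $t=0$. Expanding squares shows that the excess equals

$$
\sum_j\int_{-1}^1|\dot y_j|^2=2\sum_j|p_j(0)|^2+\sum_j\int_{-1}^1|\dot b_j|^2.\tag{4.1}
$$

The following classical result controls the first term [11]. In a one-separated planar set, every Voronoi cell has area at least $a_0$. Equality holds only for a regular hexagon of inradius $1/2$. We call the intersection of the cell of $x_j$ with $B(x_j,2)$ its *truncated cell*.

**Lemma 4.1** (Truncated cells)**.** *Every truncated cell of a one-separated configuration has area at least $a_0$. Suppose the area of a chosen agent's truncated cell tends to $a_0$ along a sequence of configurations. Then, along a subsequence, that agent has six neighbors whose relative positions converge to the vertices of a regular hexagon of circumradius one centered at zero.*

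**Proposition 4.2** (Packing bound)**.** *Every one-separated $x\in\mathbb C^N$ satisfies $2\sum_j|x_j|^2\ge N\rho_0^2-CN^{3/2}$.*

Proofs are given in Appendix A.1. This bound uses clearance at a single instant. Theorem 2.3(2) says that, under its hypotheses, clearance at all other times adds only a lower-order cost.

*Remark 4.3* (Role of diluteness). Let $x^\star$ minimize the Euclidean norm among one-separated configurations, and take $s=1.1x^\star$. Comparison with a lattice gives $\max_j|s_j|=O(N)$. A feasible motion joins antipodal points of $\mathbb C^N$ outside the open ball of radius $\|x^\star\|$, so its length is at least $\pi\|x^\star\|$. Hence $X(s)\ge(\pi^2/2-2.42)\|x^\star\|^2>2.5\|x^\star\|^2$. By Proposition 4.2, (2.2) fails for these starts.

## 5. Transport cells and the reference motion

Fix $\varepsilon\in(0,1/10]$ with $(1-\varepsilon)\sigma\ge(1+\varepsilon)^4$. Choose $\rho$ and $R$, and define $\kappa$ and $u_0$, as follows:

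$$
\rho\ge(1+\varepsilon)^5\rho_0,\qquad R\ge\max\{2,\rho,\max_j|s_j|\},\qquad \kappa=\frac{\varepsilon\rho}{R},\qquad u_0=\kappa^{2/3}.\tag{5.1}
$$

In particular, $u_0<1/2$.

### *5.1. Monotone offsets*

By the existence theorem for semidiscrete optimal transport [13, 14], there are real numbers $\psi_j$ such that the cells

$$
\mathcal C_j=\{x\in B(0,\rho):\langle x,s_j\rangle-\psi_j\ge\langle x,s_k\rangle-\psi_k\ \text{for all }k\}
$$

all have area $\pi\rho^2/N$. They partition the disk up to null sets. Adding two defining inequalities gives

$$
\langle x-x',s_j-s_k\rangle\ge0,\qquad x\in\mathcal C_j,\quad x'\in\mathcal C_k.\tag{5.2}
$$

For a regular polygon, the cells are $N$ equal sectors.

### *5.2. A common time profile*

Let $\lambda\in\{\varepsilon,1/\varepsilon\}$. The first value is used for dilute starts and the second for general starts. Define

$$
g(u)=\lambda\Big(u+\frac{\min\{u,u_0\}}{\sqrt{u_0}}\Big),\qquad 0\le u\le1-\varepsilon,
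$$

and continue $g$ linearly to $g(1)=0$. Let $h$ equal one on $[0,\varepsilon]$, equal zero on $[1-\varepsilon,1]$, and be linear in between. Given $x_j\in\mathcal C_j$, the *reference motion* is

$$
q_j(t)=-ts_j+w(t)(x_j+\kappa s_j),\qquad w(t)=-\operatorname{sgn}(t)\,g(|t|)+i\,h(|t|).\tag{5.3}
$$

It joins $s$ to $-s$. We write $I=[-1+\varepsilon,1-\varepsilon]$.

**Lemma 5.1** (Separation, strain, and cost)**.** *The following hold for every choice of $x_j\in\mathcal C_j$.*

1. *For $|t|<1$,*
$$
|q_j(t)-q_k(t)|\ge m(t)|s_j-s_k|,\qquad m(t):=\frac{|t|\,g(|t|)}{|w(t)|}+\kappa|w(t)|>0.\tag{5.4}
$$
*Moreover, $m\ge c_\varepsilon$ for $|t|\ge\varepsilon$, and $m\ge1-\varepsilon$ for $|t|\ge1-\varepsilon$.*
2. *Almost everywhere on $I$,*
$$
|\dot q_j-\dot q_k|\le\Lambda(t)|q_j-q_k|,\qquad \Lambda(t):=\frac{C_\varepsilon}{\sqrt{u_0}\,(|t|+u_0)}.\tag{5.5}
$$
*Here $1\le\int_I\Lambda\le C_\varepsilon R$ and $\int_I\Lambda^2\le C_\varepsilon(R/\rho)^{4/3}$.*
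3. *We have $\int_{-1}^1|\dot w|^2\le C_\varepsilon$. If $\lambda=\varepsilon$, this integral is at most $2+C\varepsilon$.*

A proof is given in Appendix A.2. The reference motion has clearance outside $I$. Inside $I$, its points are distinct, but the disks may overlap. Algorithm 5.1 removes the overlaps.

**Algorithm 5.1** Transport and local rearrangement

**Require:** Starts $s$, parameters (5.1), $\lambda$, and a square size $\ell$

1: Draw $x_j$ uniformly from $\mathcal C_j$, independently, and form (5.3)

2: At each time $t_\nu$ of Lemma 6.2, replace the reference points in each grid square of side $\ell$ by distinct points of a triangular lattice of spacing $(1+\varepsilon)^4$ inside that square, at distance at least one from its boundary

3: Join consecutive packings by Lemma 6.2, using $q$ itself at the endpoints of $I$ and outside $I$

Appendix A.5 shows that the draw succeeds with positive probability under the hypotheses of Proposition 6.3.

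## 6. Clearance and optimality

### *6.1. Rearrangement in a moving frame*

The first statement is static. Its bound is independent of the number of agents.

**Lemma 6.1** (Rearrangement with small slack)**.** *Let $D\ge1$, and let $P,P'$ be $(1+\varepsilon)^2$-separated configurations with $|P_j-P'_j|\le D$ for all $j$. There is a one-separated Lipschitz motion on $[0,1]$ from $P$ to $P'$ in which every speed is at most $C_\varepsilon D^3$.*

**Lemma 6.2** (From points to disks)**.** *Let $\Lambda$ be positive and continuous on $I$, with $\int_I\Lambda\ge1$. Let $t_0<\dots<t_K$ divide $I$ into $K=\lceil6\varepsilon^{-1}\int_I\Lambda\rceil$ intervals on which $\Lambda$ has equal integrals. Let $q$ be a Lipschitz path with $|\dot q_j-\dot q_k|\le\Lambda|q_j-q_k|$ almost everywhere.*

*Suppose that, for each $\nu$, there is a $(1+\varepsilon)^4$-separated $P^\nu$ with $|P^\nu_j-q_j(t_\nu)|\le D$, where $D\ge1$. Then there is a one-separated Lipschitz motion $p$ on $I$ with $p(t_\nu)=P^\nu$ and*

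$$
|\dot p_j-\dot q_j|\le C_\varepsilon D^3\Lambda\quad\text{almost everywhere}.\tag{6.1}
$$

Proofs are given in Appendices A.3 and A.4. Agents travel at speeds up to order $R$, while the strain rate in (5.5) is at most $C_\varepsilon R/\rho$. This difference makes the correction affordable.

**Proposition 6.3** (Cost of the construction)**.** *Let Assumption 2.1 and (5.1) hold. There is $A_\varepsilon\ge1$ such that, for every $\ell\ge A_\varepsilon\sqrt{\log R}$,*

$$
X(s)\le A_\varepsilon N\rho^2+A_\varepsilon N\ell^6(R/\rho)^{4/3}.\tag{6.2}
$$

*If also $n_s(A_\varepsilon\ell)\le\ell^2/3$, the first term may be replaced by $(1+C\varepsilon)N\rho^2$.*

This proposition and Theorem 2.3 are proved in Appendix A.5.

### *6.2. Near-optimal plans and normal refresh*

**Corollary 6.4** (Shape of near-optimal motions)**.** *Under the hypotheses of Theorem 2.3(2), consider feasible motions with excess $X(s)+o(N^2)$. Then $\sum_j\int|\dot b_j|^2=o(N^2)$. For each fixed $\gamma>0$, all but $o(N)$ agents lie in $B(0,(1+\gamma)\rho_0)$ at time zero.*

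Thus the fleet passes through a filled disk at asymptotically hexagonal density.

For even $T$, the *sampled program* restricts (1.1) to motions that are affine between the times $-1+2\nu/T$, and imposes clearance only at those times. Let $X_T(s)$ be its optimal excess. Normal refresh [5, Section 6.2] replaces each sampled disk constraint by the halfspace aligned with the current separation. It then minimizes the cost plus a Euclidean proximal term in the inputs. We apply it with the endpoint conditions as the only local constraints.

**Corollary 6.5** (Sampled programs)**.** *Theorem 2.3 holds for $X_T$, uniformly in even $T$. On a regular polygon, every iterate of exact normal refresh from a feasible rotation-invariant plan has excess at least $N^3/(2\pi^2)$. Under the hypotheses of Theorem 2.4(2), its ratio to $X_T$ is at least $(1-o(1))N/(\sqrt3\pi)$.*

Both corollaries are proved in Appendix A.6.

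### *6.3. Distant polygons*

When $R$ is very large, rearrangements during the crossing become expensive. We then use constant offsets for which the straight trajectories never collide. For velocities on a circle, this requires an alternating form to stay away from zero.

**Lemma 6.6** (Binary offsets)**.** *Let $M$ be a power of two. There are a function $Z:\{0,\dots,M-1\}^2\to\mathbb Z$ with $|Z|\le M^2$ and a set $S\subset[0,M^2]$ of $M$ integers such that*

$$
Z(v)-Z(v')+e-e'+\det(v,v')\ne0\tag{6.3}
$$

*for all $e,e'\in S$ and all $v,v'$ with $(v,e)\ne(v',e')$.*

**Proposition 6.7** (Straight crossings)**.** *For the regular polygon, there are offsets with $|z_j|\le CN^{2/3}$ such that $(z_j-ts_j)_j$ is one-separated for every real $t$.*

These statements and Theorem 2.4 are proved in Appendix B.

## 7. Discussion

The rigid flex of [5] assigns velocity $ip$ to position $p$. In (5.3) with $\lambda=\varepsilon$, an agent near $ix_j$ at time zero has nominal velocity $-s_j=i(is_j)$. The correspondence $ix_j\mapsto is_j$ is the gradient of a convex function. Rigid rotation is the case of an isotropic quadratic. On the polygon, the function is close to a multiple of $|p|$, and the motion resembles a roundabout with order $\sqrt N$ lanes sliding past each other.

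A strict-saddle analysis identifies a way out of the jam. The results here measure what that way out costs. On a polygon with fixed spacing, a rotation-invariant plan exceeds the straight-line cost by at least a fixed fraction. An optimal plan exceeds it by a fraction of order $1/N$.

## 8. Limitations

The results concern identical disks, single-integrator dynamics, and exactly antipodal targets, without obstacles or input bounds. The upper bounds require $\sigma>1$. The rearrangement constants are large, and no advantage is claimed at a particular finite fleet size. We do not show that a local solver finds a near-optimal plan from a generic initialization.

The exponent $5/4$ is not shown to be sharp. For polygons, (2.2) holds up to radius $N^{5/4-\delta}$ and fails from radius $CN^2$. We do not locate the transition. We also do not close the gap between $N^2$ and $N^{7/3}$ for distant polygons.

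## 9. Conclusion

For $\sigma$-separated dilute starts within radius $N^{5/4-\delta}$, the leading price of clearance is set by one packing constraint at the crossing time. It equals $\sqrt3N^2/(2\pi)$ and is attained by a rotated transport map with local rearrangements. On $\sigma$-separated regular polygons of every radius, rotation-invariant plans exceed the optimal excess by a polynomial factor.

## Appendix A. Proofs for general starts

### *A.1. Proofs of Lemma 4.1 and Proposition 4.2*

A Voronoi cell is convex and contains $B(x_j,1/2)$. If it reaches distance two from $x_j$, its truncation contains a triangle of base one and height two, of area $1>a_0$. Otherwise the truncation is the whole cell, and the classical bound applies.

A truncated cell depends only on the boundedly many points within distance four, and its area is continuous in those points. Pass to a subsequence along which their relative positions converge. The limit cell has area $a_0$, so it is a regular hexagon of inradius $1/2$. Its six sides give the required neighbors. This proves the lemma.

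Order the points by modulus, and let $a_j$ be the areas of their truncated cells. The first $k$ cells lie in $B(0,|x_k|+2)$, so

$$
\pi(|x_k|+2)^2\ge a_1+\dots+a_k\ge a_0k.\tag{A.1}
$$

Hence $|x_k|^2\ge a_0k/\pi-C\sqrt k$. Summation proves the proposition. ∎

### *A.2. Proof of Lemma 5.1*

Let $\Delta$ denote the difference between agents $j$ and $k$, and put $u=|t|$. Then $\Delta q=w\Delta x+(\kappa w-t)\Delta s$. Since $-t\operatorname{Re}w=ug(u)$,

$$
\langle\Delta q,w\Delta s\rangle=|w|^2\langle\Delta x,\Delta s\rangle+\big(\kappa|w|^2+ug(u)\big)|\Delta s|^2.
$$

Now (5.2) and the Cauchy–Schwarz inequality give (5.4). For $1-\varepsilon\le u<1$, we have $|w|=g$, so $m\ge u$.

On $I$, we have $c_\varepsilon\le|w|\le C_\varepsilon$. For the lower bound, use $h\ge1/2$ when $u\le1/2$ and $g\ge\varepsilon/2$ otherwise. Since $g\ge\varepsilon u$, it follows that $m\ge c_\varepsilon u^2$ on $I$. This completes item 1.

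If $u\le u_0$, then $m\ge c_\varepsilon\kappa=c_\varepsilon u_0^{3/2}$. If $u_0\le u\le1-\varepsilon$, then $g\ge\varepsilon\sqrt{u_0}$. In both cases,

$$m\ge c_\varepsilon\sqrt{u_0}\,(u+u_0).$$

Differentiating (5.3) and eliminating $\Delta x+\kappa\Delta s$ gives

$$
\Delta\dot q=\frac{\dot w}{w}\Delta q+\Big(\frac{t\dot w}{w}-1\Big)\Delta s.
$$

On $I$, we have $|\dot w|\le C_\varepsilon(1+u_0^{-1/2}\mathbf 1_{u<u_0})$, and hence $|t\dot w|\le C_\varepsilon$. Together with $|\Delta s|\le|\Delta q|/m$, these bounds prove (5.5).

Enlarging the constant ensures $\int_I\Lambda\ge1$. Since $\rho\ge1/2$, we have $\int_I\Lambda\le C_\varepsilon/\kappa\le C_\varepsilon R$. Also $\int_I\Lambda^2\le C_\varepsilon u_0^{-2}=C_\varepsilon\kappa^{-4/3}$. This proves item 2.

Finally, $\int_0^1(h')^2=1/(1-2\varepsilon)$ and $\int_0^1(g')^2\le4\lambda^2+4\lambda^2/\varepsilon$, which prove item 3. ∎

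### *A.3. Proof of Lemma 6.1*

**Step 1: Changes inside distant windows.** Let $r\ge1$ and $r_*=(28+30\varepsilon)r/\varepsilon$. Consider windows $B(o,r)$ whose centers are more than $2r_*$ apart. Let $Q,Q'$ be $(1+\varepsilon)$-separated. Suppose that each agent either has $Q_j=Q'_j$ or has both positions in one window. Call agents with $Q_j\ne Q'_j$ *movers*. We join $Q$ to $Q'$ in unit time, with separation one and speeds at most $Cr^3$.

Define

$$
f(u)=\begin{cases}15u,&0\le u\le2r,\\30r+(u-2r)/(1+\varepsilon),&2r\le u\le r_*.\end{cases}
$$

Then $f(r_*)=r_*$ and $0\le f(u)-u\le28r$. For $\theta\in[0,1]$, let $\Psi_\theta$ act radially in each $B(o,r_*)$ by $u\mapsto(1-\theta)u+\theta f(u)$, and as the identity elsewhere. Its inverse stretches by at most $1+\varepsilon$ radially and at most one tangentially. The inverse is therefore $(1+\varepsilon)$-Lipschitz on the plane. Thus $\Psi_\theta(Q)$ and $\Psi_\theta(Q')$ are one-separated for all $\theta$.

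It remains to join $U=\Psi_1(Q)$ to $U'=\Psi_1(Q')$. Inside $B(o,30r)$, each is $15$-separated. The movers of this window number at most $Cr^2$, and both their positions lie in $B(o,15r)$.

For each mover $j$, one of the points $U_j\pm4$ is at distance at least three from every point of $U'$. Otherwise two points of $U'$ in $B(o,30r)$ would be at a distance strictly between $2$ and $14$. Slide all movers simultaneously to such parking points. Each mover stays at distance at least seven from every other agent.

The parking points and the points of $U'$ in $B(o,30r)$ together form a three-separated set. Now take the movers to their destinations one at a time. Each follows a straight segment, except that a chord through the unit disk around a standing agent is replaced by the shorter boundary arc. These unit disks are disjoint. Each route stays in $B(o,15r+6)$, has clearance one, and has length at most $Cr$.

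The total length per window is at most $Cr^3$. Treat all windows simultaneously, and finish by reversing $\Psi_\theta$.

**Step 2: Opening streets.** Partition the plane into half-open squares of side $L=4D/\varepsilon$. Let $o(x)$ be the center of the square containing $x$. This map is monotone in each coordinate, so $\langle x-x',o(x)-o(x')\rangle\ge0$. Therefore

$$
\frac{P_j+\theta\,o(P_j)}{1+\theta},\qquad0\le\theta\le\varepsilon,\tag{A.2}
$$

is a $(1+\varepsilon)$-separated path with speeds at most $L$. The same holds for $P'$.

Consider a configuration of the form

$$
Q_j=\frac{\xi_j+\varepsilon o_j}{1+\varepsilon},\qquad o_j\text{ a square center},\qquad\|\xi_j-o_j\|_\infty\le L/2+D.
$$

If $o_j\ne o_k$, a coordinate in which these centers differ gives

$$|Q_j-Q_k|\ge\frac{\varepsilon L-2D}{1+\varepsilon}\ge1+\varepsilon.$$

Hence $Q$ is $(1+\varepsilon)$-separated whenever the $\xi_j$ that share a center are $(1+\varepsilon)^2$-separated.

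**Step 3: Two passes.** Group the agents by $o(P_j)$. In a first pass, replace $(\xi_j,o_j)=(P_j,o(P_j))$ by $(P'_j,o(P_j))$, changing whole groups at once. After this pass is complete, a second pass replaces these pairs by $(P'_j,o(P'_j))$. By Step 2, all intermediate configurations in both passes are $(1+\varepsilon)$-separated.

All these positions of the group with center $o$ lie in $B(o,2L)$. Take $r=2L$. Color the squares periodically with $C_\varepsilon$ colors so that centers of equal color are more than $2r_*$ apart. Step 1 performs the replacements for one color.

Concatenate (A.2), the two passes, and the reverse of (A.2) for $P'$. There are $C_\varepsilon$ stages, each with speeds at most $CL^3$. Rescaling time proves the lemma. ∎

### *A.4. Proof of Lemma 6.2*

Fix an interval $[t_\nu,t_{\nu+1}]$ and write $q_j^\nu=q_j(t_\nu)$. The integral of $\Lambda$ over this interval lies in $[\varepsilon/12,\varepsilon/6]$. Gronwall's inequality gives

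$$|\dot q_j(t)-\dot q_k(t)|\le2\Lambda(t)|q_j^\nu-q_k^\nu|.$$

Extend the velocities by McShane's formula, separately in the two real coordinates:

$$
V^{(l)}(t,x)=\min_j\big(\dot q_j^{(l)}(t)+2\Lambda(t)|x-q_j^\nu|\big),\qquad l=1,2.
$$

The field $V$ is measurable in $t$ and $3\Lambda(t)$-Lipschitz in $x$. It satisfies $V(t,q_j^\nu)=\dot q_j(t)$ almost everywhere. Define

$$\Phi_t(x)=x+\int_{t_\nu}^tV(\tau,x)\,d\tau.$$

Then $\Phi_t(q_j^\nu)=q_j(t)$, and $\Phi_t-\mathrm{id}$ is $(\varepsilon/2)$-Lipschitz. Thus $\Phi_t$ is a bijection, and both it and its inverse are $(1+\varepsilon)$-Lipschitz.

The configuration $P'=\Phi_{t_{\nu+1}}^{-1}(P^{\nu+1})$ is $(1+\varepsilon)^3$-separated, and $|P'_j-P^\nu_j|\le3D$. Apply Lemma 6.1 with lengths scaled by $1+\varepsilon$. It gives a $(1+\varepsilon)$-separated path $Y$ on $[0,1]$ from $P^\nu$ to $P'$, with speeds at most $W=C_\varepsilon D^3$. Set

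$$
\theta(t)=\frac{\int_{t_\nu}^t\Lambda}{\int_{t_\nu}^{t_{\nu+1}}\Lambda},\qquad p_j(t)=\Phi_t\big(Y_j(\theta(t))\big).
$$

This motion is one-separated and joins $P^\nu$ to $P^{\nu+1}$.

We have $p_j(t)-q_j(t)=\Phi_t(Y_j(\theta(t)))-\Phi_t(q_j^\nu)$ and $|Y_j-q_j^\nu|\le D+W$. Between times $t<t'$, the difference $p_j-q_j$ therefore changes by at most

$$
2W\big(\theta(t')-\theta(t)\big)+3(D+W)\int_t^{t'}\Lambda.
$$

Since $\dot\theta\le12\Lambda/\varepsilon$, (6.1) follows. Concatenating the intervals completes the proof. ∎

### *A.5. Proofs of Proposition 6.3 and Theorem 2.3*

Take $\lambda=1/\varepsilon$ for (6.2), and $\lambda=\varepsilon$ for its refinement. Draw the $x_j$ as in Algorithm 5.1. The function $\Lambda$ and the times $t_\nu$ do not depend on the draw.

**Capacity.** Put

$$\mu=\frac{\ell^2}{a_0(1+\varepsilon)^{10}}.$$

A square of side $\ell$ contains at least $\ell^2/(a_0(1+\varepsilon)^8)-C\ell$ points of a triangular lattice of spacing $(1+\varepsilon)^4$ at distance at least one from its boundary. For large $A_\varepsilon$, this is at least $(1+\varepsilon)\mu$. Such points in different grid squares are at distance at least $2>(1+\varepsilon)^4$.

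Step 2 of the algorithm therefore gives the required $P^\nu$, with $D=2\ell$, if no square contains more than $(1+\varepsilon)\mu$ reference points at time $t_\nu$.

**Times with $|w|\ge1$.** The point $q_j(t_\nu)$ is uniform on the set $w\mathcal C_j+(\kappa w-t_\nu)s_j$. These sets are pairwise disjoint, because (5.4) holds for every choice of the $x_j$. Each has area at least $\pi\rho^2/N\ge a_0(1+\varepsilon)^{10}$.

The count in a fixed square is thus a sum of independent indicators with total mean at most $\mu$. By Chernoff's bound, it exceeds $(1+\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/3}$. There are at most $C_\varepsilon R$ times and $C_\varepsilon R^2$ squares that can be occupied. For large $A_\varepsilon$, the probability of any overflow is below $\varepsilon/4$.

**Times with $|w|<1$.** On $I$, this case requires $\lambda=\varepsilon$ and $|t_\nu|>\varepsilon$. By Lemma 5.1(1), agents in one square have starts within distance $2\ell/c_\varepsilon$ of each other. For large $A_\varepsilon$, their number is at most $n_s(A_\varepsilon\ell)\le\ell^2/3\le\mu$.

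**Cost.** Since the cells partition the disk into equal areas, $\mathbb E\sum_j|x_j|^2=N\rho^2/2$. By Markov's inequality,

$$\sum_j|x_j|^2\le(1+\varepsilon)N\rho^2/2$$

with probability at least $\varepsilon/(1+\varepsilon)>\varepsilon/4$. Fix a draw with this property and no overflow. Since $\kappa|s_j|\le\varepsilon\rho$, we have $\sum_j|x_j+\kappa s_j|^2\le(1+C\varepsilon)N\rho^2/2$.

For $|t|\ge1-\varepsilon$, the reference motion has separation at least $(1-\varepsilon)\sigma\ge(1+\varepsilon)^4$. We may thus take $P^0=q(t_0)$ and $P^K=q(t_K)$. Apply Lemma 6.2 on $I$, and put $p=q$ elsewhere. This motion is feasible for (1.1), with deviation

$$y_j=w\,(x_j+\kappa s_j)+(p_j-q_j).$$

Its excess is at most

$$
(1+\varepsilon)\int_{-1}^1|\dot w|^2\cdot\sum_j|x_j+\kappa s_j|^2+C_\varepsilon N\ell^6\int_I\Lambda^2.
$$

Lemma 5.1 now gives both assertions of Proposition 6.3.

**Theorem 2.3(1).** The lower bound follows from (4.1) and Proposition 4.2. For the upper bound, fix $\varepsilon$ in terms of $\sigma$ and take $\rho=\max\{(1+\varepsilon)^5\rho_0,R^{2/5}\}$. Comparison of areas gives $N\le(2R+1)^2$, so $\rho\le3R$. Apply (6.2) with $3R$ in place of $R$ and $\ell=A_\varepsilon\sqrt{\log(3R)}$.

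**Theorem 2.3(2).** We may assume $\delta<1/2$. Fix an admissible $\varepsilon$, and take

$$
\rho=(1+\varepsilon)^5\rho_0,\qquad R=N^{5/4-\delta},\qquad\ell=\max\{r_N,A_\varepsilon\sqrt{\log R}\}=N^{o(1)}.
$$

Covering by disks of radius $r_N$ gives

$$n_s(A_\varepsilon\ell)\le C(A_\varepsilon\ell/r_N)^2n_s(r_N)=o(\ell^2).$$

For large $N$, the refinement of (6.2) applies and yields

$$X(s)\le(1+C\varepsilon)N\rho_0^2+N^{2-4\delta/3+o(1)}.$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### *A.6. Proofs of Corollaries 6.4 and 6.5*

The estimate on $b_j$ follows from (4.1), Proposition 4.2, and (2.2). In the summation following (A.1), the lower bound used for each $|x_k|^2$ is at most $\rho_0^2$. Every agent outside $B(0,(1+\gamma)\rho_0)$ adds at least $\gamma\rho_0^2$ to that bound. The total surplus is $o(N^2)$, so there are $o(N)$ such agents.

Affine interpolation of a feasible motion at the sample times does not increase its cost, so $X_T\le X$. Time zero is a sample time, so the packing lower bound also holds for $X_T$.

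At a rotation-invariant plan, the refresh subproblem is invariant under rotation by $2\pi/N$ combined with cyclic relabeling. Its objective is strongly convex, so its unique minimizer is also invariant. At time zero, an invariant plan satisfies $2|p_N(0)|\sin(\pi/N)\ge1$. Hence $|p_j(0)|\ge N/(2\pi)$ for every $j$, and (4.1) gives excess at least $N^3/(2\pi^2)$. Dividing by (2.2) gives the ratio. ∎

## Appendix B. Proofs for regular polygons

### *B.1. Proof of Lemma 6.6*

Write $v\in\mathbb Z_{\ge0}^2$ as $v=\sum_l2^lv_l$ with $v_l\in\{0,1\}^2$. Define

$$
Z(v)=\sum_l4^l\,\mathbf 1_{v_l\ne0}+\sum_{l<l'}2^{l+l'}\det(v_l,v_{l'}).
$$

For fixed $l'$, the second sum has modulus at most $4^{l'}$. Hence $|Z|\le M^2$ on $\{0,\dots,M-1\}^2$.

Put $F(v,v')=Z(v)-Z(v')+\det(v,v')$. If $v_0\ne v'_0$, then

$$
F(v,v')\equiv\mathbf 1_{v_0\ne0}+\mathbf 1_{v'_0\ne0}+\det(v_0,v'_0)\equiv1\pmod2.
$$

Indeed, either exactly one of the two digits is zero, or both are nonzero and their determinant is odd.

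In general, let $l$ be the first digit at which $v$ and $v'$ differ. Write $v=o+2^lu$ and $v'=o+2^lu'$ with $o\in\{0,\dots,2^l-1\}^2$. The definition gives

$$Z(o+2^lu)=Z(o)+2^l\det(o,u)+4^lZ(u).$$

Expanding $\det(v,v')$ then gives $F(v,v')=4^lF(u,u')$. Thus $F(v,v')$ is nonzero and has even $2$-adic valuation whenever $v\ne v'$.

Let $S$ consist of the numbers $\sum_{0\le l<\log_2M}e_l2^{2l+1}$ with $e_l\in\{0,1\}$. A nonzero difference of two such numbers has odd valuation. It cannot cancel $F(v,v')$, which proves (6.3). ∎

### *B.2. Proof of Proposition 6.7*

Write $s_j=Re^{i\theta_j}$. The vector $e^{i(\theta_j+\theta_k)/2}$ is a unit normal to $s_j-s_k$. It suffices to arrange

$$
\big|\langle z_j-z_k,e^{i(\theta_j+\theta_k)/2}\rangle\big|\ge1,\qquad j\ne k.\tag{B.1}
$$

**One quarter of the circle.** Consider the agents with $-\pi/4\le\theta_j<\pi/4$, and put $\tau_j=\tan(\theta_j/2)$. Choose a power of two $M\ge4$ with $N^{1/3}\le M\le4N^{1/3}$. Let $n_j$ be a nearest integer to $M^2(\tau_j+1/2)$. Then $0\le n_j<M^2$, so

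$$n_j=M\zeta_j+\xi_j,\qquad v_j=(\xi_j,\zeta_j)\in\{0,\dots,M-1\}^2.$$

The $\tau_j$ are $(\pi/N)$-separated. At most $N/(\pi M^2)+1\le M$ agents share a value of $n_j$. Give these agents distinct elements $e_j\in S$, and define

$$
\alpha_j=Z(v_j)+e_j+\frac{M\xi_j-n_j}{2},\qquad\beta_j=M\xi_j-\frac{M^2}{2},\qquad z_j=\frac{4(\alpha_j+i\beta_j)}{1-i\tau_j}.
$$

Then $|z_j|\le CM^2$. Since $e^{-i\theta_j/2}=(1-i\tau_j)/\sqrt{1+\tau_j^2}$,

$$
\langle z_j-z_k,e^{i(\theta_j+\theta_k)/2}\rangle=\frac{4(\alpha_j-\alpha_k+\beta_j\tau_k-\beta_k\tau_j)}{\sqrt{(1+\tau_j^2)(1+\tau_k^2)}}.\tag{B.2}
$$

Replace each $\tau_j$ in the numerator by $n_j/M^2-1/2$. The expression in parentheses becomes

$$Z(v_j)-Z(v_k)+e_j-e_k+\det(v_j,v_k),$$

which is a nonzero integer by Lemma 6.6. The replacement changes that expression by at most $1/2$, because $|\beta_j|\le M^2/2$ and each rounding error is at most $1/(2M^2)$. The denominator in (B.2) is at most two. This proves (B.1) within the quarter.

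**Combining the quarters.** For $l=0,1,2,3$, apply the construction to the agents with $\theta_j-l\pi/2\in[-\pi/4,\pi/4)$, using these shifted angles, and multiply the offsets by $i^l$. Let $H_0\le CM^2$ bound all the resulting offsets. Add $Hi^{l+1}$ to those in quarter $l$, where $H=2H_0+1$. Differences within a quarter are unchanged.

For $l\ne l'$, the vector $i^{l+1}-i^{l'+1}$ is parallel to $e^{i(l+l')\pi/4}$ and has modulus at least $\sqrt2$. For agents in these quarters, $(\theta_j+\theta_k)/2$ is within $\pi/4$ of $(l+l')\pi/4$. The left side of (B.1) is therefore at least $H-2H_0=1$. ∎

### *B.3. Proof of Theorem 2.4*

Item 1 is the estimate at the end of Appendix A.6. Item 2 follows from Theorem 2.3, since the starts are in convex position.

**Item 3.** It suffices to consider a feasible motion with excess at most $N^2$. Put $x_j=p_j(0)$. Call agent $j$ *calm* if $\int|\dot y_j|^2\le50N$. At most $N/50$ agents are not calm.

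Call an agent *good* if every agent within distance two of it at time zero, including itself, is calm. A disk of radius two contains at most $25$ one-separated points. Hence at least $N/2$ agents are good.

Consider two calm agents with $|\Delta x|\le2$. Choose $t$ so that $\Delta x-t\Delta s$ is orthogonal to $\Delta s$. Since $|\Delta s|\ge4R/N$, we have $|t|\le N/(2R)\le1$. The Cauchy–Schwarz inequality gives $|\Delta y(t)-\Delta y(0)|\le10N/\sqrt R$. Clearance at time $t$ now implies

$$
\operatorname{dist}(\Delta x,\mathbb R\,\Delta s)\ge1-10N/\sqrt R.\tag{B.3}
$$

We claim that, for suitable absolute $c_1,C_1>0$, every good agent has truncated cell area at least $a_0+c_1$ when $R\ge C_1N^2$. Otherwise there is a sequence of instances with $R/N^2\to\infty$ and good agents whose cell areas tend to $a_0$.

Label the chosen agent $0$. By Lemma 4.1, along a subsequence it has neighbors $1,\dots,6$ such that $x_k-x_0\to\omega_k$, where the $\omega_k$ are consecutive vertices of a regular unit hexagon. On each of the six spokes and six sides, $|\Delta x|\to1$. By (B.3), the angle between $\Delta x$ and $\Delta s$ on each of these edges tends to $\pi/2$.

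Translate the seven starts and multiply them by a nonzero real number so that $s_0=0$ and $s_1\to i\omega_1$. The point $s_2$ is the intersection of a line through $s_0$ and a line through $s_1$. Their directions converge to the nonparallel directions $i\omega_2$ and $i(\omega_2-\omega_1)$. Thus $s_2\to i\omega_2$.

Continuing around the hexagon gives $s_k\to i\omega_k$ for all six neighbors. Eventually $s_0$ lies in the interior of their convex hull. This is impossible for points on a circle, and the claim follows.

The right side of (A.1) can now be replaced by $a_0k+c_1\max\{0,k-N/2\}$. Summing and using (4.1) shows that the excess is at least

$$N\rho_0^2+\frac{c_1}{4\pi}N^2-CN^{3/2}.$$

This proves item 3.

**Item 4.** Take the offsets of Proposition 6.7 and set

$$p_j(t)=-ts_j+\min\{1,2-2|t|\}\,z_j.$$

This motion is one-separated for $|t|\le1/2$. For $|t|\ge1/2$, its separation is at least $2R/N-2\max_j|z_j|$, which is at least one when $R\ge CN^{5/3}$ with $C$ large. Its excess is $4\sum_j|z_j|^2\le CN^{7/3}$.

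For $R\le CN^{5/3}$, (2.1) gives $X(s)\le C_\sigma N^{7/3}\log^3N$. ∎
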